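# The Exact Cost of Algorithm-Agnostic Model Compression

Claude

*Autonomous unpublished manuscript*

**Abstract.** A client trains a model with $d$ parameters and describes it to a server, with which it shares randomness and a prior $Q$. If the output law of the learning algorithm is within $B$ nats of $Q$ and the encoder knows this law, about $B$ nats suffice. Sefidgaran, Zaidi and Krasnowski proposed encoders that need only the trained model. We determine the best performance of any encoder that, like theirs, is given neither the output law nor the loss. For the uniform prior on the sphere, $\mathfrak L$-Lipschitz losses in $[0,1]$ and messages of $rd$ nats, the minimax increase in empirical risk is asymptotic, as $d,B\to\infty$, to

$$\min\left\{1,\ \mathfrak L\sqrt{\frac{2(1-\rho)(1-\eta)}{1+\rho\eta}}\right\},\qquad \rho=\sqrt{1-e^{-2r}},\quad \eta=e^{-B/d}.$$

For $B\ll d$, this improves distortion-based guarantees by a factor of order $\sqrt{d/B}$. It also shows that the communication cost is linear in $d$, however slowly $B$ grows. A strong converse holds, even if the algorithm is rerun $e^{o(\min\{B,d\})}$ times. We also treat variable-length messages and Gaussian priors.

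## I. Introduction

In distributed learning, clients send trained models over links of limited capacity. The number of bits needed depends on what the encoder knows about the training procedure. Two families of methods are relevant here.

*Posterior-aware coding:* The encoder knows the law $P_{W|S}$ of the model $W$ given the dataset $S$. It uses this law to choose among shared samples from a prior $Q$ [2]–[5]. The cost is roughly $D_{KL}(P_{W|S}\|Q)$, which can be far smaller than the number of parameters. For most training procedures, however, this law cannot be evaluated.

*Posterior-agnostic coding:* Sefidgaran, Zaidi and Krasnowski [1] give two encoders that use only the realized $W$. One simulates a chosen kernel $P_{\hat W|W}$, and the other selects the nearest codeword. They control the empirical risk through the distortion $\|W-\hat W\|$, and the generalization error through the rate. They give no converse.

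The distortion of random spherical codes is classical [6]. Kipnis and Reeves [7] showed that these codes act almost like additive Gaussian noise, and deduced risk bounds for encoders that do not know the statistical model. Dubois et al. [8] studied compression for families of invariant prediction tasks. These works do not determine the cost of not knowing $P_{W|S}$, or whether a better agnostic encoder could avoid it.

**Contributions.** We find the exact minimax tradeoff between message size and empirical risk, both in expectation and with high probability. The nearest-codeword encoder of [1] attains it, with a far better guarantee than its distortion suggests. The converse allows arbitrary codebooks, unlimited common randomness and many reruns of the algorithm. For average message length, we prove a lower bound linear in $d$ and show that randomizing the length strictly helps.

The upper bound rests on a sharp transport inequality for the heat flow. Its proof follows the method of Otto and Villani [9] and uses standard curvature-dimension calculus [10]. Directly integrating the variational inequality of Erbar, Kuwada and Sturm [11, Eq. (1.4)] gives a similar estimate without the denominator $1+\rho\eta$, which is needed to match the converse. The converse hides a random spherical channel code, in the sense of Shannon [12], in the zero set of the loss.

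## II. Problem setup

**Data and hypotheses.** The dataset is $S=(Z_1,\dots,Z_n)\sim\mu^{\otimes n}$. Models lie on the unit sphere $\mathcal W=\mathbb S^d\subset\mathbb R^{d+1}$, with $d\ge2$, and $Q$ is uniform on $\mathcal W$. Logarithms are natural.

**Loss function and risks.** The loss $\ell(z,w)\in[0,1]$ is $\mathfrak L$-Lipschitz in $w$ for the Euclidean norm. We write $\mathcal L(w)=\mathbb E\,\ell(Z,w)$, $\hat{\mathcal L}(S,w)=\frac1n\sum_i\ell(Z_i,w)$ and $\mathrm{gen}(S,w)=\mathcal L(w)-\hat{\mathcal L}(S,w)$.

**Learning algorithm.** A *problem* is a pair $(\ell,P_{W|S})$. It belongs to $\mathcal P_{KL}(B)$ if $\mathbb E_S D_{KL}(P_{W|S}\|Q)\le B$. It belongs to the smaller class $\mathcal P_\infty(B)$ if $P_{W|S=s}\le e^BQ$ for every $s$.

**Blind codes.** The encoder sees $S$, conditionally independent runs $W_1,\dots,W_m\sim P_{W|S}$, and independent common randomness $\mathbf U$. Any private randomness can be included in $\mathbf U$. It sends a message $K$, and the server outputs $\hat W=\mathcal D(K,\mathbf U)\in\mathcal W$.

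The code is *blind* if neither map depends on the problem. The maps may depend on $d,B,\mathfrak L$ and $\mu$. Both schemes in [1] are blind, with any further precision bits counted as part of $K$.

A code has *size* $N$ if $K\in\{1,\dots,N\}$. In a *variable-length* code, $K$ is a binary string, and $|K|$ is its length in nats. Performance is measured by

$$\mathrm{exc}:=\hat{\mathcal L}(S,\hat W)-\hat{\mathcal L}(S,W_1).$$

**Asymptotic regime.** Fix $r>0$, and put $N=\lfloor e^{rd}\rfloor$, $b=B/d$ and $B_*=\min\{B,d\}$. Asymptotic statements refer to

$$d\to\infty,\qquad B\to\infty,\qquad \log m=o(B_*).$$

The quantities $\mathfrak L,n,\mu$ may vary arbitrarily with $d$. The $o(1)$ terms are uniform over codes. Constants $C_r,c_r>0$ depend only on $r$ and may change between lines.

## III. In-expectation performance

The *vector quantizer* (VQ) draws $N$ independent codewords from $Q$ and sends the index of the one nearest to $W_1$. It does not need to know $B$. With $\rho=\rho(r):=\sqrt{1-e^{-2r}}$ and $\eta=e^{-b}$, define

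$$\Phi(r,b):=\sqrt{\frac{2(1-\rho)(1-\eta)}{1+\rho\eta}},\qquad \varepsilon(r):=\min\{1,\mathfrak L\,\Phi(r,b)\}.$$

**Theorem 1.** *The following statements hold.*

**i. [Achievability]** *For every problem in $\mathcal P_{KL}(B)$, the VQ satisfies*

$$\mathbb E[\mathrm{exc}]\le\mathfrak L\big(\Phi(r,b)+C_r/\sqrt d\big).$$

**ii. [Minimax value]** *For both $\mathcal P=\mathcal P_{KL}(B)$ and $\mathcal P=\mathcal P_\infty(B)$,*

$$\inf_{\text{blind codes of size }N}\ \sup_{\mathcal P}\ \mathbb E[\mathrm{exc}]=(1+o(1))\,\varepsilon(r).\tag{1}$$

**iii. [Average communication cost]** *Suppose a variable-length blind code has $\mathbb E[\mathrm{exc}]\le\varepsilon(r)$ throughout $\mathcal P_\infty(B)$. Then, even on the algorithm $P_{W|S}=Q$,*

$$\mathbb E|K|\ge\big[(1-\varepsilon(r))(r-1+e^{-r})-o(1)\big]\,d.$$

**iv. [Gain from variable length]** *If $B=o(d)$, $r\ge2$ and $d$ is large, some blind code has $\mathbb E[\mathrm{exc}]\le\varepsilon(r)$ and $\mathbb E|K|\le(r-0.06)d$ throughout $\mathcal P_{KL}(B)$.*

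The proof is in Section V. Several comments are in order.

First, $\Phi(r,\infty)=\sqrt{2(1-\rho)}$ is the classical distortion at rate $r$. So for unrestricted algorithms, the bound "$\mathfrak L$ times distortion" cannot be improved. For $B=o(d)$, in contrast,

$$\Phi(r,b)=(1+o(1))\sqrt{2b\,\frac{1-\rho}{1+\rho}}.\tag{2}$$

In this regime, (1) also holds for $\mathcal W=\mathbb R^{d+1}$ with the Gaussian prior $\mathcal N(0,I/(d+1))$, as shown in Appendix B.

Second, (2) can be inverted. Its zero-rate value corresponds to an excess of $\mathfrak L\sqrt{2b}$. Suppose this is at most $1$, and fix $u\in(0,1)$. Reducing the excess to $u\,\mathfrak L\sqrt{2b}$ takes exactly

$$\log N=(1+o(1))\,d\,\log\frac{1+u^2}{2u}.$$

For example, halving it costs $d\log(5/4)$ nats. An encoder that knows $P_{W|S}\le e^BQ$ can instead use rejection sampling on $\lceil e^B\log(1/\delta)\rceil$ codewords, and obtain $\mathbb E[\mathrm{exc}]\le\delta$. An encoder that knows the loss does at least as well by choosing the best of these codewords. Both parts of blindness are therefore needed for the lower bound.

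Third, part iii covers the ordered random coding scheme of [1], for every kernel and every codebook prior. For small $\varepsilon(r)$, variable length saves at most about one nat per parameter. Part iv shows that some saving is possible, although the function of $u$ above is convex. The reason is that the worst problem depends on the rate. We do not determine the exact saving.

Finally, the empirical risk bound printed in [1, Theorem 1.i] needs the additional term $\mathfrak L\,\mathbb E[\|W-\hat W\|\mid W]$. Its proof controls the deviation of the distortion from this mean, and then drops the mean. Without the term, taking $P_{\hat W|W}=Q$ and $t\to\infty$ there would preserve the risk with an output independent of $W$. Our comparisons refer to the corrected bound.

## IV. One-shot performance

The same function governs a single transmission. Probabilities below include the randomness of the algorithm and of the codebook.

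**Theorem 2.** *Let $\delta\in(0,1)$. In parts i and ii, apply the VQ to any problem in $\mathcal P_\infty(B)$.*

**i. [Empirical risk]** *For every dataset, with probability at least $1-\delta$,*

$$\mathrm{exc}\le\mathfrak L\Big(\Phi(r,b)+\frac{C_r}{\delta\sqrt d}\Big).$$

**ii. [Generalization error]** *With probability at least $1-\delta$,*

$$\mathrm{gen}(S,\hat W)\le\sqrt{\frac{\min\{B,\log N\}+\log(1/\delta)}{2n}}.$$

**iii. [Strong converse]** *For every blind code of size $N$, there is a problem in $\mathcal P_\infty(B)$ on which $\hat{\mathcal L}(S,W_1)=\mathcal L(W_1)=0$ almost surely, while with probability $1-o(1)$,*

$$\hat{\mathcal L}(S,\hat W)=\mathcal L(\hat W)\ge(1-o(1))\,\varepsilon(r).$$

The proof is in Section VI. Part ii is the standard max-information argument [13]. We include it because it separates two quantities that [1] bounds together. When $B\ll n\ll d$, the decoded model generalizes, but its description must have length of order $d$ to meet the optimal risk guarantee. Generalization bounds based on that length are then vacuous.

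## V. Proof of Theorem 1

We begin with three tools. The identities

$$\Phi^2=2(1-\rho)\Big(1-\frac{1+\rho}{e^b+\rho}\Big)=\frac{2e^{-2r}(1-\eta)}{(1+\rho)(1+\rho\eta)}$$

give the following properties.

- **(F1)** $\Phi^2$ is increasing and concave in $b\ge0$, and $c_r\min\{b,1\}\le\Phi^2\le2b$.
- **(F2)** $\Phi(r',b)/\Phi(r,b)\to1$ as $r'\to r$, uniformly in $b>0$.
- **(F3)** $e^r\Phi(r,b)$ is decreasing in $r$.

Next, let $0<\alpha<\beta<\pi/2$, $x=\cos\beta/\cos\alpha$ and $y=\sin\alpha/\sin\beta$. The addition formulas give $\cos(\beta-\alpha)=(x+y)/(1+xy)$, so

$$4\sin^2\frac{\beta-\alpha}2=\frac{2(1-x)(1-y)}{1+xy}.\tag{3}$$

Lastly, let $v(\alpha)$ be the $Q$-measure of a cap of angular radius $\alpha>0$. By [14, Lemma 2.1], whenever $\cos\alpha\ge\sqrt{2/(d+1)}$,

$$\frac{\sin^d\alpha}{6\sqrt{d+1}\cos\alpha}\le v(\alpha)\le\frac{\sin^d\alpha}{2\sqrt{d+1}\cos\alpha}.\tag{4}$$

In that range, $v(\alpha)\le\sin^d\alpha\le e^{-d\cos^2\alpha/2}$.

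**Part i.** Let $T_t=e^{t\Delta}$ be the heat semigroup on $\mathbb S^d$, and choose $t$ with $e^{-dt}=\rho$. We claim that for every 1-Lipschitz $f$ and every $P$ with $D_{KL}(P\|Q)\le bd$,

$$\Big|\int(T_tf-f)\,dP\Big|\le\sqrt{\frac d{d-1}}\ \Phi(r,b).\tag{5}$$

The claim is proved in Appendix A. To apply it, we couple the VQ to the heat kernel, much as [7] couples it to Gaussian noise.

Given $W_1=w$, let $Y$ be drawn from the heat kernel at time $t$ started at $w$. The laws of $\hat W$ and $Y$ are invariant under rotations fixing $w$. We can therefore write

$$\hat W=w\cos\Theta+V\sin\Theta,\qquad Y=w\cos\Theta'+V\sin\Theta',$$

with the same uniform unit vector $V\perp w$. The laws of $\Theta,\Theta'\in[0,\pi]$ do not depend on $w$.

Put $\theta=\arccos\rho$, so that $\sin\theta=e^{-r}$. By (4),

$$\log\big(Nv(\theta\pm d^{-1/2})\big)=\pm\sqrt d\cot\theta+O_r(\log d).$$

Since $\mathbb P(\Theta>\alpha)=(1-v(\alpha))^N$, this yields $\mathbb E|\Theta-\theta|\le C_r/\sqrt d$.

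The function $\psi(y)=\langle w,y\rangle$ satisfies $\Delta\psi=-d\psi$ and $\Delta\psi^2=2-2(d+1)\psi^2$. Hence

$$\mathbb E\cos\Theta'=\rho,\qquad \mathbb E\cos^2\Theta'=\frac{1+d\,e^{-2(d+1)t}}{d+1}\le\rho^2+\frac1{d+1}.$$

As $|\Theta'-\theta|\le C_r|\cos\Theta'-\rho|$, we conclude that, for every $w$,

$$\mathbb E\|\hat W-Y\|\le\mathbb E|\Theta-\Theta'|\le C_r/\sqrt d.\tag{6}$$

For each $S$, apply (5) to $f=\hat{\mathcal L}(S,\cdot)/\mathfrak L$ and $P=P_{W|S}$, with $b$ replaced by $D_{KL}(P_{W|S}\|Q)/d$. Average over $S$ using the concavity in (F1), and add (6). This proves part i.

**Part ii.** By (F1), $d^{-1/2}=o(\Phi)$. Also $\mathrm{exc}\le1$, so part i gives the upper bound in (1). The lower bound follows from the next lemma.

**Lemma 1.** *Fix $r_0>0$ and $\xi\in(0,1)$. For large $d$, there is a random problem in $\mathcal P_\infty(B)$ whose loss $\ell(w)$ does not depend on $z$ and satisfies $\ell(W_1)=0$ almost surely. Averaged over this problem:*

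*(a) The law of $(S,W_1,\dots,W_m)$ is within $o(1)$ of $\mu^{\otimes n}\otimes Q^{\otimes m}$ in total variation.*

*(b) For every blind code and every set $\mathcal K$ of at most $2e^{r_0d}$ messages,*

$$\mathbb P\big(K\in\mathcal K,\ \ell(\hat W)<(1-\xi)\,\varepsilon(r_0)\big)=o(1).$$

*Proof. Choice of angles.* By (F2), fix $r'>r_0$ such that $\Phi(r',b)\ge(1-\xi/2)\Phi(r_0,b)$ for all $b$. Put

$$\rho_0=\rho(r_0),\qquad\rho'=\rho(r'),\qquad B'=B-\sqrt{B_*},\qquad\eta'=e^{-B'/d}.$$

Define $0<\alpha<\beta<\pi/2$ by

$$\cos^2\alpha=\frac{1-\eta'^2}{1-\rho'^2\eta'^2},\qquad\cos\beta=\rho'\cos\alpha.$$

Then $\sin\alpha=\eta'\sin\beta$. By (3), (F1) and $B'/B\to1$, for large $d$,

$$2\sin\frac{\beta-\alpha}2=\Phi(r',B'/d)\ge(1-\xi)\Phi(r_0,b).\tag{7}$$

Moreover, for a constant $c>0$,

$$d\cos^2\alpha\ge d\cos^2\beta\ge\rho'^2d(1-\eta'^2)\ge cB_*,\tag{8}$$

so (4) applies to both angles.

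Let $M=\lceil2e^{-B}/v(\alpha)\rceil$ and $q=Mv(\alpha)$. Since $v(\alpha)\le e^{-B'}\sin^d\beta\le e^{-B'-cB_*/2}$, we have

$$M\ge e^{cB_*/2-\sqrt{B_*}},\qquad 2e^{-B}\le q\le4e^{-B}.$$

Also, (4) gives $v(\beta)/v(\alpha)\le3e^{B'}/\rho'$. Therefore

$$m^2/M=o(1),\qquad mq=o(1),\qquad Mv(\beta)\le12e^{-\sqrt{B_*}}/\rho'=o(1).\tag{9}$$

*The problem.* Draw centers $c_1,\dots,c_M$ independently from $Q$. Let $F$ be the union of the caps of radius $\alpha$ around them, and set

$$\ell(w)=\min\{1,\mathfrak L\,\mathrm{dist}(w,F)\},\qquad P_{W|S}=Q(\cdot\mid F),$$

where the distance is Euclidean. This algorithm samples from the prior until it finds a model with zero loss.

We have $Q(F)\le q$ and $\mathbb E\,Q(F)=1-(1-v(\alpha))^M\ge q-q^2/2$. Thus

$$\mathbb E[1-Q(F)/q]\le q/2.\tag{10}$$

By Markov's inequality, $Q(F)\ge q/2\ge e^{-B}$ with probability at least $1-q$. We condition the centers on this event, which puts the problem in $\mathcal P_\infty(B)$.

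*A simpler experiment.* We make three changes to the joint law of the centers and the runs.

1. Remove the conditioning. This costs at most $q$ in total variation.
2. Draw each run by choosing one of the $M$ caps uniformly, and then a uniform point in it. This law and $Q(\cdot\mid F)$ both have density at least $\mathbf 1_F/q$. By (10), the cost is at most $mq/2$.
3. Require the $m$ chosen indices to be distinct. This costs at most $m^2/M$.

The total cost is $o(1)$ by (9). By symmetry, we may assume that run $i$ uses cap $i$.

Now each pair $(c_i,W_i)$ is uniform among pairs at angle at most $\alpha$. So the $W_i$ are independent with law $Q$, which proves (a). Given $(S,W_1,\dots,W_m,\mathbf U)$, and hence given $\hat W$, the center $c_i$ is uniform on the cap of radius $\alpha$ around $W_i$ for $i\le m$. The other centers are uniform on the sphere.

*The output misses every enlarged cap.* The probability that $\hat W$ is within angle $\beta$ of some $c_j$ with $j>m$ is at most $Mv(\beta)=o(1)$.

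For the first $m$ centers, put $\zeta=(\rho'-\rho_0)/4$. Given $\mathbf U$, the messages in $\mathcal K$ decode to at most $2e^{r_0d}$ fixed points. A union bound gives

$$\mathbb P\Big(K\in\mathcal K,\ \max_{i\le m}\langle\hat W,W_i\rangle>\rho_0+\zeta\Big)\le2m\left(\frac{1-(\rho_0+\zeta)^2}{1-\rho_0^2}\right)^{d/2}=o(1).$$

Write $c_i=W_i\cos\gamma_i+V_i\sin\gamma_i$, where $\gamma_i\in[0,\alpha]$ and $V_i$ is conditionally a uniform unit vector orthogonal to $W_i$. Then

$$\mathbb P\big(\cos\gamma_i>(1+\zeta)\cos\alpha\big)\le3e^{-\zeta d\cos^2\alpha},$$

$$\mathbb P\big(\langle\hat W,V_i\rangle>\zeta\cos\alpha\big)\le e^{-(d-1)\zeta^2\cos^2\alpha/2}.$$

The first event is empty if $(1+\zeta)\cos\alpha\ge1$. Otherwise its probability is $v(\alpha_1)/v(\alpha)$, where $\cos\alpha_1=(1+\zeta)\cos\alpha$. The bound then follows from (4) and $\sin^2\alpha_1/\sin^2\alpha\le1-2\zeta\cos^2\alpha$. The second bound is (4) on $\mathbb S^{d-1}$.

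By (8) and $\log m=o(B_*)$, these probabilities sum to $o(1)$ over $i\le m$. So, outside an event of probability $o(1)$, $K\in\mathcal K$ implies that for all $i\le m$,

$$\langle\hat W,c_i\rangle\le\big[(1+\zeta)(\rho_0+\zeta)+\zeta\big]\cos\alpha\le(\rho_0+3\zeta)\cos\alpha<\cos\beta.$$

Hence $\hat W$ is at angle more than $\beta$ from every center, and more than $\beta-\alpha$ from $F$. Together with (7), this proves (b). ∎

Apply the lemma with $r_0=r$ and $\mathcal K=\{1,\dots,N\}$. Some realization of the problem has $\mathbb E[\mathrm{exc}]\ge(1-\xi-o(1))\,\varepsilon(r)$. Since $\xi$ is arbitrary, (1) follows.

The two encoders of [1] do not read $S$. For such encoders, the centers can be placed in the data point $z$, with $\mu$ a point mass unknown to the code. The lower bound then holds even when the loss and the algorithm are known.

**Part iii.** Fix $r_0\in(0,r)$. At most $2e^{r_0d}$ strings have $|K|\le r_0d$. Let $\mathbb P_Q$ denote probability under the algorithm $P_{W|S}=Q$. Both parts of Lemma 1 together give

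$$\varepsilon(r)\ge(1-\xi)\,\varepsilon(r_0)\,\big[\mathbb P_Q(|K|\le r_0d)-o(1)\big].$$

By (F3), $\varepsilon(r)/\varepsilon(r_0)\le\max\{\varepsilon(r),e^{r_0-r}\}$. Since $\xi$ is arbitrary,

$$\mathbb P_Q(|K|>r_0d)\ge(1-\varepsilon(r))(1-e^{r_0-r})-o(1).$$

Integrating over $r_0\in(0,r)$, with bounded convergence, proves the claim.

**Part iv.** Put $a=e^{-2r}/3$. A shared fair coin selects the VQ of rate $r_1$ or $r_2$, where $\rho(r_1)=e^{-a}$ and $\rho(r_2)=e^{-3a}$. Using $1-e^{-x}\ge xe^{-x/2}$ and $r\ge2$,

$$\frac{r_1+r_2}2=-\frac14\log\big[(1-e^{-2a})(1-e^{-6a})\big]\le r-\frac14\log\frac43+a<r-0.065.$$

The corresponding heat times are $t=a/d$ and $3t$. Fix $S$, and let $I(\tau)$ be the Fisher information along the heat flow from $P=P_{W|S}$, as in Appendix A. By (11), (12) and Cauchy–Schwarz, every 1-Lipschitz $f$ satisfies

$$\int\Big(\frac{T_tf+T_{3t}f}2-f\Big)dP\le\int_0^t\sqrt I\,d\tau+\frac12\int_t^{3t}\sqrt I\,d\tau\le\sqrt{\frac{3t}2D_{KL}(P\|Q)}.$$

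Averaging over $S$ and using (6) gives $\mathbb E[\mathrm{exc}]\le(1+o(1))\,\mathfrak L\,e^{-r}\sqrt{b/2}$. By (2), $\Phi(r,b)$ exceeds $e^{-r}\sqrt{b/2}$ by a factor tending to $2/(1+\rho)>1$. This completes the proof. ∎

## VI. Proof of Theorem 2

**Part i.** Fix the dataset. Let $P=P_{W|S}$, $f=\hat{\mathcal L}(S,\cdot)/\mathfrak L$ and $g=T_tf-f$, where $e^{-dt}=\rho$. Put

$$y=\sqrt{\frac d{d-1}}\ \Phi\Big(r,\ b+\frac{\log(2/\delta)}d\Big).$$

If $P(g>y)\ge\delta/2$, then $P(\cdot\mid g>y)\le(2e^B/\delta)Q$, and this conditional law violates (5). Hence $g(W_1)\le y$ with probability at least $1-\delta/2$. By (F1), $y\le\Phi(r,b)+C_r\sqrt{\log(2/\delta)/d}$.

It remains to control $\mathrm{exc}/\mathfrak L-g(W_1)=f(\hat W)-T_tf(W_1)$. Under nonnegative curvature, the local Poincaré inequality [10, Theorem 4.7.2] states that

$$T_t(f^2)-(T_tf)^2\le2t\,T_t|\nabla f|^2.$$

Together with (6), it gives $\mathbb E|f(\hat W)-T_tf(W_1)|\le C_r/\sqrt d$. Markov's inequality at level $\delta/2$ finishes this part.

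**Part ii.** Averaged over the codebook, the kernel from $W_1$ to $\hat W$ commutes with rotations, so it preserves $Q$. Thus $P_{\hat W|S}\le e^BQ$, and Hoeffding's inequality gives

$$\mathbb P(\mathrm{gen}(S,\hat W)>x)\le e^Be^{-2nx^2}.$$

A union bound over the codebook gives the same inequality with $N$ in place of $e^B$.

**Part iii.** In Lemma 1 the loss does not depend on $z$, so empirical and population risks coincide. Take $r_0=r$ and $\mathcal K=\{1,\dots,N\}$. Choose a realization of the problem for which the probability in (b) is at most its average, and let $\xi\to0$ sufficiently slowly. ∎

## Appendix A. Proof of the claim (5)

Running the heat flow for an arbitrarily short time does not increase the divergence. We may therefore assume that $P$ has a smooth positive density $h$ with respect to $Q$. The case $h\equiv1$ is trivial. Otherwise, put

$$h_\tau=T_\tau h,\qquad I(\tau)=\int h_\tau|\nabla\log h_\tau|^2\,dQ.$$

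Since $T_\tau$ is injective, $I(\tau)>0$. The derivative of $\int h_\tau\log h_\tau\,dQ$ is $-I(\tau)$, so

$$\int_0^\infty I\,d\tau\le D_{KL}(P\|Q)\le bd.\tag{11}$$

As in [9], let $X_0\sim P$ move with velocity $-\nabla\log h_\tau$. The continuity equation shows that $X_\tau$ has density $h_\tau$, and

$$\mathbb E\,\angle(X_0,X_t)\le\int_0^t\sqrt I\,d\tau.\tag{12}$$

The standard formula for the derivative of Fisher information [10, Ch. 5] reads, on $\mathbb S^d$,

$$I'=-2\int h_\tau\Big(\|\mathrm{Hess}\log h_\tau\|_{HS}^2+(d-1)|\nabla\log h_\tau|^2\Big)dQ.$$

Use $\|\mathrm{Hess}\,g\|_{HS}^2\ge(\Delta g)^2/d$, the identity $\int h_\tau\Delta\log h_\tau\,dQ=-I$, and Jensen's inequality. They give

$$I'\le-2(d-1)I-2I^2/d.$$

Define $\varphi\in(0,\pi/2)$ by $I=d(d-1)\cot^2\varphi$. The last inequality becomes $d\varphi/d\tau\ge(d-1)\cot\varphi$. Change variables to $x(\tau)=(d-1)\int_0^\tau\cot\varphi$, and put $\Lambda=x(t)$. Regarded as a function of $x$, $\varphi$ satisfies

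$$\varphi'\ge1,\qquad\int_0^\Lambda\tan\varphi\,dx=(d-1)t,\qquad\int_0^\Lambda\cot\varphi\,dx\le b,\tag{13}$$

where the last bound is (11). In particular, $\Lambda<\pi/2$. The right side of (12) equals $\kappa\Lambda$, with $\kappa=\sqrt{d/(d-1)}$.

We compare $\varphi$ with a line of slope one. Since $\varphi(0)+x\le\varphi(x)\le\varphi(\Lambda)-\Lambda+x$, there is $\alpha\in[\varphi(0),\varphi(\Lambda)-\Lambda]$ for which

$$G(x):=\tan\varphi(x)-\tan(\alpha+x)$$

has integral zero on $[0,\Lambda]$. Because $\varphi(x)-x$ is nondecreasing, there is $x_0$ with $G\le0$ before $x_0$ and $G\ge0$ after it. The weight $\omega(x)=\cot\varphi(x)\cot(\alpha+x)$ is decreasing. Hence

$$\int_0^\Lambda\big(\cot(\alpha+x)-\cot\varphi(x)\big)\,dx=\int_0^\Lambda G\omega\,dx=\int_0^\Lambda G\,\big(\omega-\omega(x_0)\big)\,dx\le0.$$

Put $\beta=\alpha+\Lambda<\pi/2$. Evaluating the integrals of $\tan(\alpha+x)$ and $\cot(\alpha+x)$, and using (13), we obtain

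$$\frac{\cos\beta}{\cos\alpha}=e^{-(d-1)t}\ge\rho,\qquad\frac{\sin\alpha}{\sin\beta}\ge\eta.$$

The right side of (3) is decreasing in both arguments, so $2\sin(\Lambda/2)\le\Phi(r,b)$.

Finally, chord length is a concave increasing function of the angle on $[0,\pi]$, and $\kappa\Lambda<\pi$. Therefore

$$\Big|\int(T_tf-f)\,dP\Big|\le\mathbb E\|X_t-X_0\|\le2\sin\frac{\kappa\Lambda}2\le2\kappa\sin\frac\Lambda2\le\kappa\,\Phi(r,b).\qquad∎$$

## Appendix B. Gaussian priors

Let $\mathcal W=\mathbb R^{d+1}$, $Q=\mathcal N(0,I/(d+1))$ and $B=o(d)$. We prove (1). Write $W=RX$ with $R=\|W\|$. Under $Q$, the direction $X$ is uniform and independent of $R$.

*Upper bound.* For each $\lambda\in(0,1)$, the Donsker–Varadhan inequality applied to $\lambda(d+1)R^2/2$ gives

$$\mathbb ER^2\le\frac1\lambda\Big(\frac{2B}{d+1}-\log(1-\lambda)\Big).$$

Thus $\mathbb ER^2\le1+o(1)$. Send $R$ rounded down to the grid $\{0,1/d,\dots,d\}$. This costs $O(\log d)$ nats and has mean error at most $(1+\mathbb ER^2)/d$. Send $X$ with the VQ at any fixed rate $r'<r$.

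Let $b_{S,R}$ be the divergence of $P_{X|S,R}$ from the uniform law, divided by $d$. The chain rule gives $\mathbb E\,b_{S,R}\le b$. Given $(S,R)$, the function $x\mapsto\hat{\mathcal L}(S,Rx)$ is $R\mathfrak L$-Lipschitz. By (5), (6), Cauchy–Schwarz and (F1),

$$\mathbb E[\mathrm{exc}]\le\mathfrak L\,\mathbb E\big[R\,\Phi(r',b_{S,R})\big]+O(\mathfrak L/\sqrt d)\le(1+o(1))\,\mathfrak L\,\Phi(r',b).$$

Let $r'\to r$ and use (F2).

*Lower bound.* Use the construction of Lemma 1 with $B-\log2$ in place of $B$. Replace $F$ by

$$F'=\{Rx:\ x\in F,\ R\ge R_0\},$$

where $R_0=1+o(1)$ is the median of $R$ under $Q$. Then $Q(F')\ge e^{-B}$.

The radii of the runs are independent of their directions and of the centers, so they can be included in $\mathbf U$. The proof of Lemma 1 then applies to the direction of $\hat W$, chosen arbitrarily if $\hat W=0$. With probability $1-o(1)$, this direction is at angle more than $\beta-\alpha$ from $F$, so

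$$\mathrm{dist}(\hat W,F')\ge R_0\sin(\beta-\alpha).$$

Since $b\to0$, we have $\beta-\alpha\to0$. By (7), the right side is at least $(1-\xi-o(1))\,\Phi(r,b)$. As $\xi$ is arbitrary, (1) follows. ∎
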